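# How Many Dimensions Can a One-Step Decoder Save Under Linear Sparsity?

Claude

*Autonomous unpublished manuscript*

## Abstract

A superposition code stores $N$ binary features in a $d$-dimensional vector. A one-step decoder reads them back by an affine map followed by thresholding or top-$k$ selection. We ask how far $d$ can fall below $N$ when a uniformly random set of $\lfloor pN\rfloor$ features is active, for fixed $p\le 1/2$, and the whole set must be recovered with probability tending to one. The dictionary, readout matrix and biases are unrestricted. We prove that at most $(\kappa(p)+o(1))N/\ln N$ dimensions can be saved, for an explicit constant $\kappa(p)$, and we construct dictionaries that asymptotically save at least 96% of this amount. We also determine exactly when the bound is attained: on an interval $[p_*,1/2]$ with $1/14<p_*\le 1/13$, at an explicit sequence of isolated densities tending to zero, and nowhere else. On the interval, the optimal saving is $(1+o(1))N/\log_{1/p}N$, and it is achieved by subtracting the mean from small groups of features.

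## 1 Introduction

A local code gives each of $N$ features its own dimension. The appeal of superposition is that a vector $y=Fx$ with fewer dimensions can do the same job, even when each feature is read by a single threshold unit. How much is saved depends on how many features are active and on how well the dictionary $F$ is chosen.

Gadzinski & Mocanu study this question for a random $k$-element set of features. With Rademacher dictionaries, they prove that top-$k$ decoding needs $d\ge(2-o(1))k\ln N$ (their Proposition 4). Under *linear sparsity*, where $k\approx pN$, this is of order $N\ln N$, and they conclude that one-step methods compare poorly with compressive sensing. Their Section 5 raises the question of whether designed dictionaries would change their findings, and discusses it for $d\ll N$.

Under linear sparsity, design certainly matters, since the local code already achieves $d=N$. The question is whether any dictionary does better, and by how much. We answer it here, allowing the readout to be chosen separately from the dictionary, as it is in a sparse autoencoder.

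### 1.1 Contributions

Our results concern noiseless codes, binary features, a fixed density $p\in(0,1/2]$, and exact recovery with probability tending to one.

1. We show that the largest possible saving $N-d$ is of order $N/\ln N$, and we determine its constant to within 4% for every $p$. The converse applies to all dictionaries and all affine readouts.

2. We determine the constant exactly on an interval containing $[1/13,1/2]$, where it equals $\ln(1/p)$, and at a sequence of smaller densities $p_3\approx0.0597,\ p_4\approx0.0466,\dots$

3. We prove that our converse is unattainable at every other density. Attaining it forces a certain real parameter of the dictionary to be the reciprocal of an integer.

A short example shows that the limitation is specific to one step: two steps of generalized matching pursuit can save half of the dimensions.

### 1.2 Relation to Other Work

Besides Gadzinski & Mocanu, the closest work is Ivanitskiy et al. (2026). They prove that thresholding recovers independent Bernoulli features from nearly tight, incoherent dictionaries when the expected sparsity is at most of order $d/\log N$. Vompa (2026) proves a sufficient condition of the same order for random dictionaries. Neither guarantee gives $d<N$ at constant density.

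Garg et al. (2026) prove lower bounds for arbitrary dictionaries and linear readouts, but they require success on every sparse input. Borobia et al. (2026) give a version of the Welch (1974) bound for separate encoding and readout matrices. That bound controls mean squared interference, whereas exact recovery depends on rare errors and on the dependence between them. We know of no earlier result giving the order of $N-d$ in our setting.

There is a parallel in group testing, where Aldridge (2019) showed that individual testing is optimal among nonadaptive designs at constant density. In our model the local code is optimal to first order, but can be improved at the second.

Several of our tools are borrowed. Lemma 3 is a truncated second moment argument of the kind used for soft covering (Wyner, 1975; Han & Verdú, 1993). Lemma 4 uses an inequality of Feige (2006). Our dictionaries are built from the classical nets of an affine plane (Bruck, 1951). The integrality argument is in the spirit of Neumann's theorem on equiangular lines (see Lemmens & Seidel, 1973) and of Hoffman's (1973) description of graphs with bounded least eigenvalue in terms of cliques.

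### 1.3 Structure of This Work

- Section 2 defines the model and gives a first code with $d<N$.
- Section 3 explains informally where the constant comes from.
- Section 4 states the main results, which are proved in the appendices.
- Section 5 considers a second decoding step.

## 2 Superposition Codes and One-Step Decoding

Fix $p\in(0,1/2]$ and put $k=\lfloor pN\rfloor$. Let $X$ be uniform over the vectors in $\{0,1\}^N$ with $k$ ones.

A **one-step code** consists of a dictionary $F\in\mathbb R^{d\times N}$, a readout $G\in\mathbb R^{N\times d}$ and a bias $b\in\mathbb R^N$. Its scores are $\lambda(x)=GFx+b$. The code **reads** $x$ if
$$\lambda_i(x)>\lambda_j(x)\qquad\text{whenever }x_i=1\text{ and }x_j=0 .$$
A family of codes with $N\to\infty$ is **reliable** if it reads $X$ with probability $1-o(1)$.

Reading $x$ means that top-$k$ decoding succeeds without a tie. Breaking ties in a fixed order is covered by perturbing $b$. A threshold decoder that recovers $x$ also reads it, once its thresholds are absorbed into $b$. So our converse applies to both methods. Our constructions need only $G=F^T$, $b=0$ and one common threshold.

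Here is a simple way to beat the local code.

**Proposition 1** (Group centering). *For every integer $q\ge2$, there is a dictionary with $d=N-\lfloor N/q\rfloor$ for which threshold decoding fails with probability at most $Np^q/q$.*

*Proof.* Form $\lfloor N/q\rfloor$ groups of $q$ features, and give each leftover feature its own dimension. Project each group orthogonally to its all-ones vector, which saves one dimension per group. With $G=F^T$, the score of a grouped feature is $x_i$ minus the mean of its group. Inactive features score at most $0$. Active features score at least $1/q$ unless their whole group is active, which has probability at most $p^q$ for each group. $\square$

Taking $q=\lceil\log_{1/p}N\rceil$ gives a reliable family that saves $(1-o(1))N/\log_{1/p}N$ dimensions. For $N=2^{20}$ and $p=1/2$, it saves 52,428 dimensions and succeeds with probability at least $0.95$.

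This example sets the scale of our problem. Define the **saving constant**
$$S(p)=\sup_{\text{reliable families}}\ \limsup_{N\to\infty}\ \frac{N-d}{N/\ln N}.$$

## 3 A Bound Suggested by the Kernel

A code that saves $r$ dimensions has a kernel of dimension at least $r$. The following standard fact finds a concentrated vector in that kernel. Unmarked norms are Euclidean.

**Proposition 2.** *Let $P$ be the orthogonal projection onto a nonzero subspace $V\subseteq\mathbb R^N$. Some $v\in V$ has $\|v\|_\infty=1$ and*
$$\|v\|^2=\frac1{\max_iP_{ii}}\le\frac N{\dim V}.$$

*Proof.* Choose $i$ maximizing $P_{ii}$ and take $v=Pe_i/P_{ii}$. Use $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}$, $\|Pe_i\|^2=P_{ii}$ and $\operatorname{tr}P=\dim V$. $\square$

The rest of this section is motivation. Write
$$D(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},\qquad D(x)=D(x\|p).$$
Suppose that $v\in\ker F$ has $v_i=1$. Take two product distributions on $\{0,1\}^N$ whose mean vectors differ by $v$. Feature $i$ is always active under the first and never active under the second, yet its score has the same mean under both. We expect it to be misread under one of them.

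How unusual do these distributions look? One way to produce a difference $c$ in a coordinate is to use the means $c$ and $0$, which costs divergence $D(c)$ on one side. This suggests the price per unit of squared norm
$$\kappa(p)=\max_{p\le c\le1}\frac{D(c)}{c^2}.$$
Lemma 1 confirms that both distributions can always be kept within divergence $\kappa(p)\|v\|^2$ of independent Bernoulli$(p)$ features. So we expect errors at a rate of at least about $\exp(-\kappa(p)N/r)$ per feature. Keeping this rate below $1/N$ requires $r\le\kappa(p)N/\ln N$.

A proof must overcome two problems. Errors on different features could all occur on one rare event, in which case their rates would say little about exact recovery. In addition, top-$k$ chooses its threshold after seeing the scores.

## 4 Main Results

### 4.1 Bounds on the Saving

Our first result confirms the prediction of Section 3.

**Proposition 3.** *For fixed $p\in(0,1/2]$, every reliable family of one-step codes satisfies*
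$$N-d\le(\kappa(p)+o(1))\frac N{\ln N}.$$

The proof is in Appendix B. We average many distributions associated with orthogonal kernel vectors and show that the average is nearly the original distribution. This deals with dependent errors. To deal with top-$k$, we apply the argument twice, to kernel vectors having both a $+1$ and a $-1$ entry.

Group centering corresponds to $c=1$ in the definition of $\kappa$. Placing each feature in $s$ groups realizes $c=1/s$. Define
$$\kappa_{\rm int}(p)=\max_{s\in\mathbb Z,\ 1\le s<1/p}s^2D(1/s).$$

**Proposition 4.** *For fixed $p\in(0,1/2]$, there are explicit dictionaries of unit norm codewords, for all large $N$, with*
$$N-d\ge(\kappa_{\rm int}(p)-o(1))\frac N{\ln N},$$
*for which thresholding $F^TFX$ at a common level recovers $X$ with probability $1-o(1)$.*

See Appendix C for the construction.

### 4.2 When Is the Converse Attained?

The restriction to $c=1/s$ might look like a defect of our construction. In fact, every code that attains the converse is subject to it.

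**Proposition 5.** *For $p\in(0,1/2]$, we have $S(p)=\kappa(p)$ if and only if $\kappa_{\rm int}(p)=\kappa(p)$.*

The proof, in Appendix D, studies the projection onto a large subspace of $\ker F$. Near equality, this projection is approximately a multiple of the adjacency matrix of a graph. Positive semidefiniteness then forces a typical neighborhood to split approximately into cliques. Each clique occupies a fraction $c$ of the neighborhood, where $c$ maximizes $D(c)/c^2$, so $1/c$ must be an integer.

For each integer $s\ge3$, let $p_s$ be the unique solution in $(0,1/s)$ of
$$p(1-p)^{2s-1}=\frac1s\Big(1-\frac1s\Big)^{2s-1}.$$
Combining Propositions 3–5 with the calculation in Lemma 2 gives our main conclusion.

**Corollary 1.** *There is a number $p_*\in(1/14,1/13]$ such that the following hold.*

1. *If $p_*\le p\le1/2$, then $S(p)=\kappa(p)=\ln(1/p)$.*
2. *If $p=p_s$ for an integer $s\ge3$, then $S(p)=\kappa(p)=s^2D(1/s)$.*
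3. *For every other $p\in(0,1/2]$, we have $\frac{24}{25}\kappa(p)\le S(p)<\kappa(p)$.*

### 4.3 Comparison with Random Dictionaries

Relative to the Rademacher dictionaries of Gadzinski & Mocanu, design removes a factor of order $\ln N$ from $d$. It cannot bring $d/N$ below $1-o(1)$. In contrast, $\ell_1$ minimization succeeds with $d/N$ bounded below one (Donoho & Tanner, 2010). So a gap between one-step decoding and compressive sensing remains for every choice of dictionary and readout.

Mean squared interference does not predict the right constant. Treating the interference as Gaussian, with the smallest variance allowed by the Welch bound, would suggest the constant $1/(8p(1-p))$. At $p=1/2$ this is $1/2$, while the true value is $\ln2$.

Propositions 1–5 and Corollary 1 also hold for independent Bernoulli$(p)$ features. The only change in the proofs is that the map $\pi$ in Appendix B becomes the identity. At $p=1/2$ this gives a statement purely about matrices: *the largest corank of a real $N\times N$ matrix $M$ with $\operatorname{sign}(Mx)=x$ for a $1-o(1)$ fraction of $x\in\{-1,1\}^N$ is $(1+o(1))N/\log_2N$.* The centering matrix of Proposition 1 attains this value, since it preserves all signs unless some group is constant.

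## 5 Does a Second Step Help?

Gadzinski & Mocanu propose generalized matching pursuit (gMP) as an inexpensive improvement on top-$k$. With two steps, it selects the $\lceil k/2\rceil$ codewords having the largest inner products with $FX$, subtracts them, and selects $\lfloor k/2\rfloor$ more using the residual. If codewords may have unequal norms, this changes the order of the saving.

**Proposition 6.** *For fixed $p\in(0,1/2]$, there are dictionaries with $d=N/2+O(N^{2/3})$ and codewords of norms $1$ and $2$ for which two-step gMP recovers $X$ with probability $1-o(1)$.*

*Proof.* Form $n=\lfloor(N-N^{2/3})/2\rfloor$ pairs of features. Give pair $a$ the *strong* codeword $2e_a$ and the *weak* codeword $-e_a$. Give each unpaired feature its own basis vector.

In the first step, active strong features score at least $2$. An active weak feature with an inactive partner scores $1$, as does an active unpaired feature. All other features score at most $0$.

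The number of active strong features has mean $k/2-\Theta(N^{2/3})$ and variance $O(N)$. The number of positive scores is $(1-p/2+o(1))k$ with high probability. So, with high probability, the first step selects every active strong feature and no inactive feature. In the second step, the remaining active features score $1$ and the inactive ones score at most $0$. $\square$

## 6 Summary and Conclusions

When a fixed fraction of binary features is active and exact recovery is required, a one-step decoder can save only order $N/\ln N$ dimensions. At densities from $1/13$ to $1/2$, no dictionary or learned readout asymptotically saves more than group centering. Below $p_*$, the natural divergence bound is attained only at isolated densities, where the optimal structure fits a whole number of groups around each feature.

Two questions remain open. At the densities in part 3 of Corollary 1, we know $S(p)$ only to within 4%. Also, we show that the failure probability cannot tend to zero beyond our bound, but not that it tends to one. Our results do not address the conjecture of Gadzinski & Mocanu on sublinear sparsity.

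## References

M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Trans. Inf. Theory* 65, 2019.

H. Borobia, E. Seguí-Mas, G. Tormo-Carbó. Near-floor geometry is generic: leverage dispersion in trained overcomplete codes. arXiv:2605.01192, 2026.

R. H. Bruck. Finite nets I: numerical invariants. *Canad. J. Math.* 3, 1951.

D. Donoho, J. Tanner. Precise undersampling theorems. *Proc. IEEE* 98, 2010.

U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35, 2006.

C. Gadzinski, D. C. Mocanu. How much information fits in a vector? https://openreview.net/forum?id=Nby4pCPIZI.

N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39, 1993.

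W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

A. J. Hoffman. On spectrally bounded graphs. In *A Survey of Combinatorial Theory*, 1973.

M. I. Ivanitskiy, J. Jasper, E. J. King, D. G. Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.

P. W. H. Lemmens, J. J. Seidel. Equiangular lines. *J. Algebra* 24, 1973.

E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20, 1974.

A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21, 1975.

## A Estimates for the Divergence

Write $g(c)=D(c)/c^2$ for $p\le c\le1$, and abbreviate $\kappa=\kappa(p)$. We first show how to produce any prescribed difference of means at the price $\kappa$.

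**Lemma 1.** *There is a nondecreasing, 1-Lipschitz function $m:[-1,1]\to[0,1]$, smooth near zero, with $m(0)=p$, $m'(0)=1/2$ and*
$$m(c)-m(-c)=c,\qquad D(m(c))\le\kappa c^2 .$$
*The function $D(m(c))/c^2$ extends continuously to $c=0$. If $p<1/2$, it equals $\kappa$ only at maximizers of $g$.*

*Proof.* Let $h_0=D(0)$, and note that $h_0\le D(1)$. For $h\in[0,h_0]$, let $x_-(h)\le p\le x_+(h)$ solve $D(x)=h$. The width $w=x_+-x_-$ increases from $0$ to $c_0=x_+(h_0)$. Define
$$m(\pm w(h))=x_\pm(h),\qquad\text{and}\qquad m(c)=c,\quad m(-c)=0\quad\text{for }c_0\le c\le1 .$$
Then $m$ is nondecreasing and $m(c)-m(-c)=c$. Together these imply that it is 1-Lipschitz. The signed square root of $D$ is a smooth local coordinate at $p$, so $m$ is smooth near zero, and the identity gives $m'(0)=1/2$.

We claim that $w^2$ is strictly concave in $h$. Put $\alpha=D'(x_+)$, $\beta=-D'(x_-)$ and $V_\pm=x_\pm(1-x_\pm)=1/D''(x_\pm)$. On $(0,h_0)$, differentiation gives
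$$w'=\frac1\alpha+\frac1\beta,\qquad -w''=\frac1{\alpha^3V_+}+\frac1{\beta^3V_-},\qquad(\alpha V_++\beta V_-)'=w'-2w .$$
Both $\alpha V_++\beta V_-$ and $w$ vanish at $h=0$, so the last identity gives $\alpha V_++\beta V_-<w$. By Cauchy–Schwarz,
$$(w')^2\le-w''\,(\alpha V_++\beta V_-)<-ww'',$$
which proves the claim.

It follows that $h/w(h)^2$ is increasing. Hence $D(m(c))/c^2\le g(c_0)$ for $|c|\le c_0$. The same bound holds for $c<-c_0$, where the numerator is $h_0$. For $c\ge c_0$, the ratio equals $g(c)$. This proves that $D(m(c))\le\kappa c^2$.

If $p<1/2$, then $c_0<1$. As $h\uparrow h_0$ we have $\beta\to\infty$, so $(w^2)'\to2c_0/D'(c_0)$. By strict concavity, this limit is less than $c_0^2/D(c_0)$. Equivalently, $g'(c_0)>0$. Thus $g(c_0)<\kappa$, which proves the last assertion. $\square$

**Lemma 2.** *The set of $p\in(0,1/2]$ with $\kappa(p)=\ln(1/p)$ is an interval $[p_*,1/2]$, where $1/14<p_*\le1/13$. For $p<p_*$, the function $g$ has a unique maximizer, and $\kappa_{\rm int}\ge\frac{24}{25}\kappa$. The values $p<p_*$ with $\kappa_{\rm int}=\kappa$ are exactly $p_3,p_4,\dots$*

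*Proof. Critical points.* The sign of $g'(c)$ is that of
$$\psi(c)=cD'(c)-2D(c)=c\ln\frac{p(1-p)^{2/c-1}}{c(1-c)^{2/c-1}} .$$
We have $\psi(p)=0$, $\psi'(p)>0$, and $\psi(c)\to\infty$ as $c\uparrow1$. Since $\psi''=cD'''$ vanishes only at $1/2$, there are at most two zeros of $\psi$ in $(p,1)$.

For $p\le1/13$ we have $p(1-p)^3<1/16$, so $\psi(1/2)<0$. In this range, $g$ therefore has one local maximum $c(p)\in(p,1/2)$, one local minimum in $(1/2,1)$, and no other critical point in $(p,1)$. In particular, $\kappa=\max\{g(c(p)),\ln(1/p)\}$.

The function $D_+(x)=D(x)\mathbf 1\{x\ge p\}$ is convex. Its tangent at $c=c(p)$ has slope $2D(c)/c$. Evaluating this tangent at $1/s$ gives
$$s^2D_+(1/s)\ge\big(1-(1-sc)^2\big)\,g(c).\tag{1}$$
Since $c<1/2$, some positive integer $s$ has $|1-sc|\le1/5$. The right side of (1) is then positive, so $s<1/p$. Together with $\kappa_{\rm int}\ge\ln(1/p)$, this proves $\kappa_{\rm int}\ge\frac{24}{25}\kappa$ for $p\le1/13$.

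*The interval.* For fixed $c$, the function $p\mapsto D(c\|p)-c^2\ln(1/p)$ is convex. It is nonpositive at $p=c$. If $c\ge1/2$, it is also nonpositive at $p=1/2$, because $D(c\|1/2)\le(2c-1)\ln2\le c^2\ln2$. So the condition $\kappa(p)=\ln(1/p)$, which is closed, persists as $p$ increases to $1/2$.

At $p=1/13$ we have $\psi(4/9)>0$, since
$$\tfrac1{13}(\tfrac{12}{13})^{7/2}>0.058>0.057>\tfrac49(\tfrac59)^{7/2}.$$
Thus $4/9<c(p)<1/2$, and (1) with $s=2$ gives
$$g(c(p))\le\tfrac{81}{80}\cdot2\ln\tfrac{169}{48}<2.55<\ln13 .$$
At $p=1/14$, on the other hand, $g(1/2)=2\ln(49/13)>\ln14$. This locates $p_*$.

*The isolated values.* For $p<p_*$, the unique maximizer is $c(p)$. It equals $1/s$ precisely when $s\ge3$, $p<1/s$ and $\psi(1/s)=0$. The function $x(1-x)^{2s-1}$ increases up to $1/(2s)$ and then decreases, so this equation has exactly one solution $p_s<1/s$, and $p_s<1/(2s)$.

It remains to check that every $p_s$ lies below $1/14$. This is immediate for $s\ge7$. At $p=1/14$ we have $\frac1{14}(\frac{13}{14})^5>0.049>\frac13(\frac23)^5$, so $c(p)>1/3$. Hence $\psi(1/s)>0$ for $3\le s\le6$, which gives $p_s<1/14$. $\square$

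## B Proof of Proposition 3

Write $L=\ln N$ and fix $\epsilon\in(0,1)$. Constants may depend on $p$ and $\epsilon$, and $\tilde O$ hides powers of $L$. Extend $m$ to $\mathbb R$ by its endpoint values $m(-1)=0$ and $m(1)=1$.

For $w\in\mathbb R^N$, let $Q_w$ be the product distribution on $\{0,1\}^N$ with means $m(w_j)$. A **pin** in a set $H\subseteq[N]$ either does nothing or replaces one mean, at a coordinate in $H$, by $0$ or $1$. We indicate pins by superscripts, as in $Q_w^\sigma$. Put
$$K(v)=\max_{\pm}\sum_jD(m(\pm v_j)),\qquad H(v)=\{j:|v_j|>1/L\}.$$
Call $v$ **cheap** if $\|v\|_\infty=1$ and $K(v)\le(1-\epsilon)L$.

Pinsker's inequality gives $D(m(c))+D(m(-c))\ge c^2$ for $|c|\le1$. So a cheap vector has $\|v\|^2\le2L$ and $|H(v)|\le2L^3$.

### B.1 Mixtures of cheap perturbations

**Lemma 3.** *Let $u\in\mathbb R^N$, let $E\supseteq H(u)$, and let $\sigma$ be a pin in $E$. Let $(v^t)_{t\in I}$ be pairwise orthogonal cheap vectors vanishing on $E$, with $|I|\ge N^{1-\epsilon/3}$. For each $t$, let $|\beta_t|\le1+1/L$ and let $\sigma_t$ be a pin in $H(v^t)$. Then, uniformly over these choices,*
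$$\Big\|\frac1{|I|}\sum_{t\in I}Q^{\sigma,\sigma_t}_{u+\beta_tv^t}-Q_u^\sigma\Big\|_{\rm TV}=o(1).$$

*Proof.* By changing signs of the $v^t$, assume $\beta_t\ge0$. Write $Q=Q_u^\sigma$, and write $Q_t$ for the distributions being averaged. Let their means be $y$ and $y+\Delta^t$. They agree on $E$, and $y_j\in[p/2,3/4]$ outside $E$. All sums and products over $j$ below exclude $E$. Let $R_t=dQ_t/dQ$.

*Each likelihood ratio is usually small.* Uniformly for $|a|\le1/L$, $|c|\le1$ and $0\le\beta\le1+1/L$,
$$D\big(m(a+\beta c)\,\|\,m(a)\big)\le D(m(c))+o(1)\,c^2 .\tag{2}$$
To see this, fix a small $\theta>0$. For $|c|\le\theta$, Taylor expansion shows that the two divergences are $\beta^2c^2/(8p(1-p))$ and $c^2/(8p(1-p))$, up to factors $1+O(\theta+1/L)$. For $|c|>\theta$, uniform continuity shows that the left side is $D(m(\min\{\beta,1\}c))+o(1)$, which is at most $D(m(c))+o(1)$. Letting $\theta\to0$ proves (2).

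A pin adds $O(1)$ to the divergence. Summing (2) therefore gives
$$\mathrm E_{Q_t}\ln R_t\le(1-\epsilon+o(1))L .$$
Applying $x\ln^2x\le(x-1)^2$ to each coordinate's likelihood ratio gives
$$\operatorname{Var}_{Q_t}\ln R_t\le\sum_j\frac{(\Delta_j^t)^2}{y_j(1-y_j)}=O(L).$$
Set $R_t'=R_t\mathbf 1\{R_t\le N^{1-\epsilon/2}\}$. By Chebyshev's inequality, $\mathrm E_QR_t'=1-o(1)$.

*Most pairs are nearly uncorrelated.* We have
$$\Delta_j^t=\beta_tm'(u_j)v_j^t+O\big(L^2(v_j^t)^2\big).$$
This follows from Taylor expansion when $|v_j^t|\le1/L$, and is trivial otherwise.

By orthogonality, the matrix $(v_j^t)_{t,j}$ has operator norm at most $\sqrt{2L}$. The matrix of its squared entries therefore has row and column sums at most $2L$, and so has operator norm at most $2L$. Hence $(\Delta_j^t)_{t,j}$ has operator norm $\tilde O(1)$.

By independence of coordinates,
$$\mathrm E_QR_sR_t=\prod_j\Big(1+\frac{\Delta_j^s\Delta_j^t}{y_j(1-y_j)}\Big)\le e^{\rho_{st}},\qquad\rho_{st}=\sum_j\frac{\Delta_j^s\Delta_j^t}{y_j(1-y_j)} .$$
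The operator norm bound gives $\sum_t\rho_{st}^2=\tilde O(1)$ for each $s$. So, for each $s$, only $\tilde O(1)$ indices $t$ have $\rho_{st}>1/L$. For these pairs we use $\mathrm E_QR_s'R_t'\le N^{1-\epsilon/2}$.

The average $\bar R$ of the $R_t'$ thus satisfies
$$\mathrm E_Q\bar R=1-o(1),\qquad\mathrm E_Q\bar R^2\le e^{1/L}+\tilde O(N^{1-\epsilon/2}/|I|)=1+o(1).$$
Therefore $\mathrm E_Q|\bar R-1|=o(1)$. Truncation removed only $o(1)$ mass, so the lemma follows. $\square$

### B.2 Kernel vectors cause errors

To pass from product distributions to $k$-element sets, define a random map $\pi$. If $x$ has more than $k$ ones, $\pi$ turns off a uniformly random subset of them so that $k$ remain. If $x$ has fewer, it turns on a uniformly random subset of the zeros so that there are $k$ ones. Put
$$f(x)=\mathrm P\big(\text{the code does not read }\pi(x)\big),$$
and write $Q(f)$ for the expectation of $f$ under $Q$. By symmetry, $Q_0(f)$ is the failure probability of the code.

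We use Theorem 1 of Feige (2006) in the following form. If $\xi_j$ are finitely many independent nonnegative variables with means at most $\mu$, where $\mu>0$, then
$$\mathrm P\Big(\sum_j(\xi_j-\mathrm E\xi_j)<\mu\Big)\ge\frac1{13}.\tag{3}$$

**Lemma 4.** *There is $\delta=\delta(p)>0$ such that the following holds for large $N$. Let $w\in\ker F$ satisfy*
$$\sum_jw_j=0,\qquad\max_jw_j=1,\qquad\min_jw_j=-1,\qquad\|w\|^2\le5L .$$
*Suppose that $|w_j|\le3/L$ outside a set $H$ of size at most $4L^3$. Then $Q^\sigma_{\pm w}(f)\ge\delta$ for some sign and some pin $\sigma$ in $H$.*

*Proof.* Choose $i,i'$ with $w_i=1$ and $w_{i'}=-1$. Both lie in $H$. Write
$$\Lambda(x)=\lambda_i(x)-\lambda_{i'}(x)+t\Big(\sum_jx_j-k\Big)=\langle a,x\rangle+a_0,$$
where $t$ is chosen so that $\sum_{j\notin H}a_j=0$. A vector with $k$ ones, $x_i=1$, $x_{i'}=0$ and $\Lambda(x)\le0$ is not read.

We have $\langle a,w\rangle=0$, and the means of $Q_w$ and $Q_{-w}$ differ by $w$. So $\Lambda$ has the same mean under both. Replacing $(w,i,i',\Lambda)$ by $(-w,i',i,-\Lambda)$ if necessary, assume that this mean is nonpositive. Put $y_j=m(w_j)$, so that $y_i=1$ and $y_{i'}=0$. For every $x$,
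$$\Lambda(x)\le A+B,\qquad A=\sum_{j\in H}a_j(x_j-y_j),\quad B=\sum_{j\notin H}a_j(x_j-y_j).$$

*The coordinates in $H$.* For $j\in H$ with $0<y_j<1$, put $\xi_j=a_jx_j-\min\{a_j,0\}\ge0$. Under $Q_w$ we have $A=\sum_j(\xi_j-\mathrm E\xi_j)$. If there are no such variables or all their means vanish, then $A=0$ and we use the empty pin. Otherwise, choose the variable with largest mean $\mu$, and pin its coordinate so that this variable is zero. Its contribution to $A$ becomes $-\mu$. Applying (3) to the others gives $\mathrm P(A\le0)\ge1/13$. The pin does not affect $i$ or $i'$.

*The other coordinates.* Put $\nu^2=\sum_{j\notin H}a_j^2$. Since $y_j\in[p/2,3/4]$ outside $H$, we have $\mathrm EB=0$, $\mathrm EB^2=\Theta(\nu^2)$ and $\mathrm EB^4=O(\nu^4)$. Hölder's inequality gives $\mathrm E\max\{-B,0\}=\frac12\mathrm E|B|=\Omega(\nu)$. By the Paley–Zygmund inequality, there is $\delta_0=\delta_0(p)>0$ with
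$$\mathrm P(B\le-\delta_0\nu)\ge\delta_0 .$$
This also holds when $\nu=0$. By independence, $\Lambda(x)\le-\delta_0\nu$ with probability at least $\delta_0/13$.

*The effect of $\pi$.* The expected number of ones differs from $k$ by at most $\|w\|_1+2=\tilde O(\sqrt N)$. So, with probability $1-o(1)$, the number $n$ of coordinates flipped by $\pi$ is at most $N^{0.6}$. Also,
$$T=\sum_{j\notin H}a_jx_j=B+\sum_{j\notin H}a_j(y_j-p)$$
satisfies $|T|\le L\nu$ with probability $1-o(1)$.

Condition on an $x$ with both properties. The map $\pi$ samples $n$ coordinates without replacement from a set of size $\Theta(N)$, so it misses $H$ with probability $1-o(1)$. The sum of the $a_j$ over the ones outside $H$ is $T$, and over the zeros outside $H$ it is $-T$. Hence the change in $T$ has mean $O(nL\nu/N)$ and variance $O(n\nu^2/N)$. Its absolute value is at most $\delta_0\nu$ with probability $1-o(1)$.

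Thus $\pi(x)$ is not read with probability at least $\delta_0/13-o(1)$. $\square$

### B.3 Removing the cheap vectors

**Lemma 5.** *For a reliable family and all large $N$, there is a subspace $V\subseteq\ker F$, of codimension at most $N^{1-\epsilon/8}$ in $\ker F$, that contains no cheap vector.*

*Proof.* Suppose that this fails for infinitely many $N$, and restrict to those $N$. Put $n=\lceil N^{1-\epsilon/6}\rceil$. Given any $\tilde O(1)$ homogeneous linear conditions, we can then choose, one at a time, $n$ pairwise orthogonal cheap vectors in $\ker F$ that satisfy them.

First choose such vectors $u^1,\dots,u^n$ with coordinate sum zero. For each $t$, choose $\alpha\in[-1,1]$ and a pin $\sigma$ in $H(u^t)$ to maximize $Q^\sigma_{\alpha u^t}(f)$. By Lemma 3 with base vector $0$, the average of these maxima is $Q_0(f)+o(1)=o(1)$. So one of the vectors, which we call $u$, satisfies
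$$Q^\sigma_{\alpha u}(f)=o(1)\quad\text{uniformly over }|\alpha|\le1\text{ and pins }\sigma\text{ in }H(u).\tag{4}$$

Next choose such vectors $v^1,\dots,v^n$ with coordinate sum zero that vanish on $H(u)$. Each is linearly independent of $u$. The function $w\mapsto\max_jw_j+\min_jw_j$ is odd and continuous, so it vanishes at a nonzero point of the plane spanned by $u$ and $v^t$. After scaling, we obtain
$$w^t=\alpha_tu+\beta_tv^t,\qquad\max_jw_j^t=1,\qquad\min_jw_j^t=-1 .$$
Evaluating at a coordinate where $|u_j|=1$ gives $|\alpha_t|\le1$. Evaluating where $|v_j^t|=1$ gives $|\beta_t|\le1+1/L$. Among the linear conditions on the $v^t$ we also include orthogonality to $u$, so that $\|w^t\|^2\le5L$ for large $N$.

Apply Lemma 4 with $H=H(u)\cup H(v^t)$. After possibly changing the sign of $w^t$, there is a pin $\sigma_t$ in this set with $Q^{\sigma_t}_{w^t}(f)\ge\delta$.

By the pigeonhole principle, there is a set $I$ of at least $n/O(L^7)\ge N^{1-\epsilon/3}$ indices with two properties.

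- All $\alpha_t$ with $t\in I$ lie within $L^{-4}$ of one number $\alpha\in[-1,1]$.
- Either all $\sigma_t$ with $t\in I$ are the same pin in $H(u)$, or each is a pin in $H(v^t)$.

Replacing $\alpha_t$ by $\alpha$ changes $Q^{\sigma_t}_{w^t}$ by $o(1)$ in total variation. Indeed, the coordinates in $H$ contribute at most $4L^3\cdot L^{-4}$. The others have total divergence $O(L^{-8}\|u\|^2)$, and Pinsker's inequality applies.

Lemma 3, with base vector $\alpha u$ and $E=H(u)$, now gives $Q^\sigma_{\alpha u}(f)\ge\delta-o(1)$ for some pin $\sigma$ in $H(u)$. This contradicts (4). $\square$

*Proof of Proposition 3.* Take $V$ from Lemma 5. If $V\ne0$, the vector $v$ of Proposition 2 is not cheap, so Lemma 1 gives
$$(1-\epsilon)L<K(v)\le\kappa\|v\|^2=\frac{\kappa}{\max_iP_{ii}}\le\frac{\kappa N}{\dim V}.\tag{5}$$
Whether or not $V=0$, it follows that
$$N-d\le\dim\ker F\le\frac{\kappa N}{(1-\epsilon)L}+N^{1-\epsilon/8}.$$
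Since $\epsilon$ was arbitrary, the proposition follows. $\square$

## C Proof of Proposition 4

Fix an integer $1\le s<1/p$ and $\epsilon>0$. By the prime number theorem, there is a prime
$$q=(1+\epsilon+o(1))\frac{\ln N}{sD(1/s)} .$$
Divide the features into blocks indexed by the plane $\mathbb F_q^2$, and give each of the fewer than $q^2$ leftover features its own dimension. Different blocks use orthogonal subspaces.

Choose $s$ directions in the plane. Let $E_l$ be the operator that averages along lines in direction $l$, and let $E$ average over the whole plane. Since $E_lE_{l'}=E$ for $l\ne l'$, the operators $E,E_1-E,\dots,E_s-E$ are mutually orthogonal projections. Hence
$$M=I-\sum_{l=1}^sE_l+(s-1)E$$
is an orthogonal projection of corank $1+s(q-1)$. Its diagonal entries all equal $\rho=1-s/q+(s-1)/q^2$, which tends to $1$.

In each block, take unit codewords with Gram matrix $M/\rho$. Then
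$$N-d=(1+o(1))\frac{sN}q=\frac{s^2D(1/s)}{1+\epsilon+o(1)}\cdot\frac N{\ln N}.$$

For a feature $i$ in a block, let $C_i$ count the active features among the $s(q-1)$ other points on its $s$ lines. Let $\bar X$ be the fraction of its block that is active. Its score satisfies
$$\rho\,\lambda_i(X)=\Big(1-\frac sq\Big)X_i-\frac{C_i}q+(s-1)\bar X .$$

We use the Chernoff bounds for binomial variables, which also hold when sampling without replacement (Hoeffding, 1963, Theorems 1 and 4). Since $q^2=\Theta(\ln^2N)$, they show that $\bar X=p+o(1)$ in all blocks simultaneously, with probability $1-o(1)$. For a sufficiently small fixed $\theta\in(0,p)$, they also give
$$\mathrm P\big(C_i\ge(1-\theta)q\big)\le\exp\Big(-s(q-1)D\Big(\frac{1-\theta}s\Big)\Big)\le N^{-1-\epsilon/2}.$$

So, with probability $1-o(1)$, every inactive feature in a block scores at most $(s-1)p+o(1)$, and every active one scores at least $(s-1)p+\theta-o(1)$. The threshold $(s-1)p+\theta/2$ separates them. It lies in $(0,1)$, so it also reads the leftover features. Letting $\epsilon\to0$ sufficiently slowly proves the proposition. $\square$

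## D Proof of Proposition 5

The integer in Proposition 5 comes from the following fact.

**Lemma 6.** *Let $c\in(0,1]$. Consider a sequence of random vectors $Z$ in Euclidean spaces, with $\|Z\|^2\le1/c$, and let $Z'$ be an independent copy of $Z$. Suppose that, in probability,*
$$\operatorname{dist}\big(\langle Z,Z'\rangle,\{0,1\}\big)\to0,\qquad\mathrm E\big[\langle Z,Z'\rangle\mid Z\big]\to c .$$
*Then $1/c$ is an integer.*

*Proof.* Write $Z$ in an eigenbasis of $\mathrm EZZ^T$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and regard it as an element of $\ell^2$. Since $\sum_r\mu_r\le1/c$,
$$\mathrm E\Big(\sum_{r>n}Z_rZ_r'\Big)^2=\sum_{r>n}\mu_r^2\le\frac1{c^2n}.\tag{6}$$
A closed ball of $\ell^2$ is compact and metrizable under coordinatewise convergence. So, along a subsequence, $Z$ converges in law in this topology to a random vector $Y$ in the same ball.

By (6), the pairwise inner products of three independent copies of $Z$ converge jointly in law to those of independent copies $Y,Y',Y''$. Consequently $\langle Y,Y'\rangle\in\{0,1\}$ almost surely, and
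$$\mathrm E\langle Y,Y'\rangle=c,\qquad\mathrm E\langle Y,Y'\rangle\langle Y,Y''\rangle=c^2 .$$
These two moments show that $\mathrm E[\langle Y,Y'\rangle\mid Y]=c$ almost surely.

Consider the support of $Y$ in the norm topology. It has full measure because $\ell^2$ is separable. By continuity, any two of its points, equal or distinct, have inner product $0$ or $1$. So the support consists of an orthonormal set and possibly the origin.

The conditional expectation above is $0$ at the origin, and is $\mathrm P(Y=y)$ at any other point $y$ of the support. The law of $Y$ therefore consists of atoms that all have mass $c$. $\square$

*Proof of Proposition 5.* If $\kappa_{\rm int}=\kappa$, then $S(p)=\kappa$ by Propositions 3 and 4.

Conversely, suppose that $S(p)=\kappa$. If $p\ge p_*$, there is nothing to prove. Otherwise $g$ has a unique maximizer $c$, by Lemma 2, and we must show that $1/c$ is an integer.

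By a diagonal argument, there is a reliable family, along an infinite set of values of $N$, with $N-d=(\kappa+o(1))N/L$. Apply Lemma 5 with $\epsilon\to0$ sufficiently slowly, and use (5). We obtain subspaces $V$ such that
$$\dim V=(\kappa+o(1))\frac NL,\qquad K(v)\ge(1-o(1))L\quad\text{for all }v\in V\text{ with }\|v\|_\infty=1.\tag{7}$$

*The diagonal is nearly constant.* Let $P$ project orthogonally onto $V$, and put $B=1/\max_iP_{ii}$ and $\Gamma=BP$. By (5) and (7), $B=(1+o(1))L/\kappa$. Writing $\Gamma_i$ for the $i$th row, we have
$$\Gamma^2=B\Gamma,\qquad|\Gamma_{ij}|\le1,\qquad\|\Gamma_i\|^2=B\Gamma_{ii},\qquad\operatorname{tr}\Gamma=(1-o(1))N .$$
So all but $o(N)$ indices satisfy $\Gamma_{ii}=1-o(1)$, with a uniform error term. Call these indices *typical*.

*Typical rows nearly take only two values.* For typical $i$, apply (7) to $v=\Gamma_i/\|\Gamma_i\|_\infty$. Since $\kappa\|v\|^2=(1+o(1))L$, there is a sign $\chi_i$ with
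$$\sum_j\big(\kappa v_j^2-D(m(\chi_iv_j))\big)=o(B).$$
By Lemma 1, the continuous function $\kappa-D(m(x))/x^2$ is nonnegative on $[-1,1]$ and vanishes only at $x=c$. Therefore, for each fixed $\theta>0$,
$$\sum_{j:\,|\chi_i\Gamma_{ij}-c|>\theta}\Gamma_{ij}^2=o(B).\tag{8}$$

Set $\chi_i=1$ for the other indices. For every $i$, define
$$A_i=\{j:|\Gamma_{ij}|\ge c/2\},\qquad r_i=\Gamma_i-\chi_ic\,\mathbf 1_{A_i}.$$
The relation $j\in A_i$ is symmetric, and $|A_i|\le4B/c^2$. Also $|r_{ij}|\le3|\Gamma_{ij}|$, so $\|r_i\|^2\le9B$ for all $i$.

For typical $i$ and $\theta<c/2$, equation (8) gives $\|r_i\|^2\le\theta^2|A_i|+o(B)$. Letting $\theta\to0$, we find that, uniformly over typical $i$,
$$\|r_i\|^2=o(B),\qquad|A_i|=(1+o(1))B/c^2 .$$

*Some neighborhood is nearly regular.* We have $\sum_j\|r_j\|^2=o(NB)$. By symmetry,
$$\sum_i\sum_{j\in A_i}\|r_j\|^2=\sum_j|A_j|\,\|r_j\|^2=o(NB^2).$$
Fix a typical $i$ for which the inner sum is $o(B^2)$. Then all but $o(B)$ indices $j\in A_i$ satisfy both $\|r_j\|^2=o(B)$ and $\Gamma_{ij}=\chi_ic+o(1)$.

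For each such $j$, the identity $B\Gamma_{ij}=\langle\Gamma_i,\Gamma_j\rangle$ becomes
$$\chi_icB=\chi_i\chi_jc^2|A_i\cap A_j|+o(B).$$
It follows that $\chi_j=1$ and $|A_i\cap A_j|=(c+o(1))|A_i|$. Moreover, $\Gamma_{jl}/c=\mathbf 1\{l\in A_j\}+o(1)$ for all but $o(B)$ indices $l\in A_i$.

The restriction of $\Gamma/c$ to $A_i$ is positive semidefinite, with diagonal entries at most $1/c$. Realize it as the Gram matrix of vectors $(z_j)_{j\in A_i}$, and let $Z=z_J$ for a uniformly random $J\in A_i$. The preceding paragraph verifies both hypotheses of Lemma 6. Hence $1/c$ is an integer, and $\kappa_{\rm int}=\kappa$. $\square$
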